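\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\cp}{\mathbin{;}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gt}{\mathrm{get}}
\newcommand{\pt}{\mathrm{put}}
\newcommand{\lrn}{\mathsf{Learn}}
\newcommand{\slens}{\mathsf{SLens}}
\newcommand{\pw}{\mathcal{P}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Learners and the Lens Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric lens is a span of asymmetric lenses, and each of its two legs may or may not obey PutGet, GetPut and PutPut. Fong and Johnson embedded the category of learners into symmetric lenses obeying three of these six laws. We construct a faithful lax symmetric monoidal functor that sends every learner to a symmetric lens obeying five, and from which their embedding can be recovered. Five is the maximum for any faithful functor, and no law can be added to their three by a functor that is strong monoidal or the identity on all objects. The only obstacle to the sixth law is preservation of identities: we give a faithful, composition-preserving assignment, fixing all infinite sets, that attains all six. We also embed learners faithfully in the original category of symmetric lenses of Hofmann, Pierce and Wagner.
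\end{abstract}

\section{Introduction}

This paper determines how many of the lens laws are compatible with the compositional theory of supervised learning. The \emph{learners} of Fong, Spivak and Tuy\'eras \cite{FST19} form a symmetric monoidal category $\lrn$. The main theorem of Fong and Johnson \cite[Theorem 5.3]{FJ19} embeds it into \emph{symmetric lenses} by an identity-on-objects symmetric monoidal functor $\Phi$. The left leg of $\Phi(f)$ obeys all three lens laws, but the right leg need not obey any. To reach the lawful lenses usual in the study of bidirectional transformations, Fong and Johnson suggest imposing conditions on learners, and they note that the condition corresponding to PutGet excludes practical algorithms \cite[Section 6.1]{FJ19}.

We show that no conditions on learners are needed, provided that inputs and labels may be encoded. Our main result, Theorem~\ref{thm-main}, embeds all of $\lrn$ into symmetric lenses whose right legs obey both GetPut and PutPut. The functor is lax symmetric monoidal, and $\Phi$ is obtained from it by composing with a fixed encoder and decoder. We then settle what else is possible. In the following table all assignments are faithful and all left legs obey the three laws. Each row is best possible.

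\begin{center}
\begin{tabular}{l|l|l}
\textbf{Kind of assignment} & \textbf{Laws attainable on right legs} & \textbf{Theorems}\\\hline
identity-on-objects functor & none & \ref{thm-rigid}\\
strong monoidal functor & none & \ref{thm-rigid}\\
lax symmetric monoidal functor & GetPut and PutPut & \ref{thm-main}, \ref{thm-collapse}\\
arbitrary functor & GetPut and PutPut & \ref{thm-main}, \ref{thm-collapse}\\
semifunctor & all three & \ref{thm-six}\\
functor to lenses with an initial state & all three & \ref{thm-hpw}
\end{tabular}
\end{center}

The first two rows show that the two features of $\Phi$ that our functor gives up must be given up in order to gain any law at all. If GetPut is the only new law required, the functor can still be the identity on all infinite sets, and so on the spaces $\mathbb{R}^n$ used in practice (Proposition~\ref{prop-four}).

The closest later work we know is Diskin's \cite{Dis20}. It treats learners as delta lenses with amendment, for which PutGet holds in an amended form and the analogue of GetPut is an additional hypothesis. Learners have also been embedded in open games \cite{Hed19}, described as parametrised lenses without laws \cite{CG22} and as coalgebras \cite{Spi21}, and related to free compact closed categories \cite{Ril25}. Wilson \cite{Wil26} derives the lens laws compositionally for lenses built from lawful ones by adding side-effects. These works do not provide a lawful encoding of arbitrary learners.

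\subsubsection*{Terminology and notation}
We write $f\cp g$ for $f$ followed by $g$, for relations as well as for lenses and learners. A \define{semifunctor} preserves composition but not necessarily identities. We write $A^*$ for the set of finite words over $A$, $\eps$ for the empty word, $2=\{0,1\}$, and $\zz[X]$ for the free abelian group on generators $[x]$, $x\in X$. Positions in a word are counted from $1$.

All objects, parameter sets and heads of spans are nonempty. This discards the object $\emptyset$ and one trivial arrow in each remaining hom-set. Some such convention is needed already in \cite{FJ19}, since there are two inequivalent learners $\emptyset\to B$ but only one span.

\subsubsection*{Outline}
Sections~\ref{sec-asym}--\ref{sec-learn} recall asymmetric lenses, symmetric lenses and learners, and describe a learner by its traces. Section~\ref{sec-main} proves the main result. Section~\ref{sec-six} gives the two constructions that attain all six laws, and Section~\ref{sec-opt} proves optimality. Section~\ref{sec-disc} discusses consequences and remaining questions.

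\section{Asymmetric Lenses}\label{sec-asym}

\begin{definition}
A \define{lens} $A\to B$ consists of functions $\gt\colon A\to B$ and $\pt\colon B\times A\to A$. The \define{lens laws} \cite{FG07} are
\begin{description}
\item[(PutGet)] $\gt(\pt(b,a))=b$,
\item[(GetPut)] $\pt(\gt(a),a)=a$,
\item[(PutPut)] $\pt(b',\pt(b,a))=\pt(b',a)$.
\end{description}
A lens is \define{well-behaved} if it obeys the first two, and \define{very well-behaved} if it obeys all three.
\end{definition}

The composite of $(\gt,\pt)\colon A\to B$ and $(\gt',\pt')\colon B\to C$ has Get $a\mapsto\gt'(\gt(a))$ and Put $(c,a)\mapsto\pt(\pt'(c,\gt(a)),a)$. Products are formed componentwise. A bijection $\alpha$ is regarded as the lens with Get $\alpha$ and Put $(b,a)\mapsto\alpha^{-1}(b)$.

The following description by constant complements is classical \cite{BS81,FG07}.

\begin{lemma}\label{lem-cc}
A lens $S\to A$ is very well-behaved if and only if there is a bijection $S\cong C\times A$ under which Get is the second projection and Put replaces the second coordinate.
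\end{lemma}
\begin{proof}
A lens of this form obeys the laws. Conversely, fix $a_0\in A$ and let $C=\gt^{-1}(a_0)$. By the laws, $s\mapsto(\pt(a_0,s),\gt(s))$ has inverse $(c,a)\mapsto\pt(a,c)$, and its first coordinate is unchanged by Puts.
\end{proof}

Our next source of lawful lenses is modelled on gradient descent, where a request is the old input corrected by a propagated error \cite{FST19,CG22}.

\begin{definition}
Let $X,Y$ be abelian groups, let $\varphi\colon X\to Y$ be a function, and let $\psi_x\colon Y\to X$, for $x\in X$, be functions with $\psi_x(0)=0$. The \define{difference lens} $\langle\varphi,\psi\rangle$ has Get $\varphi$ and
\[
\pt(y,x)=x+\psi_x(y-\varphi(x)).
\]
We call $\psi_x$ its \define{backward map} at $x$.
\end{definition}

\begin{lemma}\label{lem-diff}
\begin{enumerate}
\item[(i)] Difference lenses obey GetPut.
\item[(ii)] The composite $\langle\varphi,\psi\rangle\cp\langle\varphi',\psi'\rangle$ is the difference lens with Get $\varphi'\varphi$ and backward maps $\psi_x\psi'_{\varphi(x)}$. Products of difference lenses are computed componentwise.
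\item[(iii)] If $\varphi$ and $\psi$ are homomorphisms, with $\psi$ independent of $x$ and $\psi\varphi\psi=\psi$, then $\langle\varphi,\psi\rangle$ obeys PutPut.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow by substitution. In (iii) we have $\pt(y',x)=(1-\psi\varphi)x+\psi y'$. Now $\pt(y,x)$ differs from $x$ by an element of the image of $\psi$, and $1-\psi\varphi$ annihilates that image.
\end{proof}

\section{Symmetric Lenses}\label{sec-sym}

A \define{span} from $A$ to $B$ is a set $S$ of \define{states}, its \define{head}, with a left leg $(\gt_L,\pt_L)\colon S\to A$ and a right leg $(\gt_R,\pt_R)\colon S\to B$. The values $\gt_L(s)$ and $\gt_R(s)$ are the \define{views} of $s$.

\begin{definition}[\cite{JR17,FJ19}]
A \define{reduction} between spans from $A$ to $B$ is a surjection of heads that preserves both views and commutes with both Puts. A \define{symmetric lens} is a class of spans under the equivalence relation generated by reductions. It obeys a given law on a given leg if some representative does.
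\end{definition}

The \define{behaviour} of a state is the function that assigns to each finite sequence of left and right Puts the resulting pair of views. The next lemma is the usual minimisation of automata; for its relatives in this setting see \cite{AC16,AMG17}.

\begin{lemma}\label{lem-beh}
Two spans are equivalent if and only if they have the same set of behaviours. Each symmetric lens has a \define{minimal} representative, whose states have distinct behaviours, and this obeys every law that the symmetric lens obeys.
\end{lemma}
\begin{proof}
Reductions preserve behaviours and are surjective. Conversely, the behaviour of $s$ determines its views and the behaviour of every state obtained from it by a Put. So the set of behaviours is the head of a span that depends only on that set, and sending a state to its behaviour is a reduction. Each law passes from the domain of a reduction to its codomain.
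\end{proof}

We use the composition of \cite{FJ19}.

\begin{definition}\label{def-comp}
Let $S$ from $A$ to $B$ and $T$ from $B$ to $C$ be spans whose left legs obey PutGet. Their \define{composite} has head $\{(s,t):\gt_R(s)=\gt_L(t)\}$, views $\gt_L(s)$ and $\gt_R(t)$, and Puts
\begin{align*}
\pt_L(a,(s,t))&=(s',\pt_L(\gt_R(s'),t)), &&\text{where } s'=\pt_L(a,s),\\
\pt_R(c,(s,t))&=(s'',\pt_L(\gt_R(s''),t')), &&\text{where } t'=\pt_R(c,t),\ s''=\pt_R(\gt_L(t'),s).
\end{align*}
\end{definition}

Reductions of $S$ and $T$ induce a reduction of the composite, so composition is defined on symmetric lenses. If all legs are well-behaved, the second formula simplifies to $(s'',t')$, the mirror image of the first. This is the usual composition of spans of lenses.

In \cite{FJ19} all symmetric lenses with PutGet on the left are said to form a category. This needs a correction.

\begin{example}
Composition is not associative, even for well-behaved left legs. Let $X$ be the one-state span from $1$ to $2$ with right view $0$. Let $Y$ from $2$ to $2$ have head $2$, the identity lens as left leg, the identity as right Get, and right Put constantly $1$. Let $Z$ from $2$ to $2$ have states $(b,t)\in 2\times2$ with views $b$ and $t$. Its right Put replaces $t$, and $\pt_L(b',(b,t))$ is $(b,t)$ if $b'=b$ and $(b',1)$ otherwise.

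In either triple composite, every state has $b=0$. Put $0$ on the right. In $(X\cp Y)\cp Z$, the span $Z$ then receives the single left Put $0$, so the right view is $0$. In $X\cp(Y\cp Z)$ it receives the left Puts $1$ and then $0$, so the right view is $1$. By Lemma~\ref{lem-beh} the two composites differ.
\end{example}

We therefore let $\slens_3$ consist of the symmetric lenses with very well-behaved left leg. Within it, $\slens_4$ consists of those with GetPut on the right, and $\slens_6$ of those obeying all six laws. The next section shows that these are categories.

\section{Learners}\label{sec-learn}

\begin{definition}[\cite{FST19,FJ19}]
A \define{learner} $f=(P,I,U,r)\colon A\to B$ is a parameter set $P$ with functions $I\colon P\times A\to B$, $U\colon B\times P\times A\to P$ and $r\colon B\times P\times A\to A$. Given an \define{input} $a$ at parameter $p$, it \define{outputs} $I(p,a)$. Given then a \define{label} $b$, it \define{updates} to $U(b,p,a)$ and \define{requests} $r(b,p,a)$.

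A \define{reduction} of learners is a surjection of parameter sets that preserves outputs and requests and commutes with updates. The arrows of $\lrn$ are the classes of learners under the equivalence relation generated by reductions.
\end{definition}

The composite of $f$ with $g=(Q,J,V,s)\colon B\to C$ has parameter set $P\times Q$, whose elements we write as $p\cp q$. On input $a$ and label $c$, put $b=I(p,a)$ and $b'=s(c,q,b)$. The composite outputs $J(q,b)$, updates to $U(b',p,a)\cp V(c,q,b)$, and requests $r(b',p,a)$. The monoidal product is componentwise, and we write its parameters as $p\otimes q$. Lenses are the learners with one parameter, and they supply the identities and structure isomorphisms.

We now record what a learner does by its traces, in the manner familiar from the semantics of processes \cite{AGN96}. A \define{script} is a finite alternating word $a_1b_1a_2b_2\cdots$ of inputs and labels, of even or odd length. Running it from $p_0=p$ gives parameters $p_i=U(b_i,p_{i-1},a_i)$. Its \define{left trace}, in $A^*$, is obtained by replacing each $b_i$ by $r(b_i,p_{i-1},a_i)$. Its \define{right trace}, in $B^*$, is obtained by replacing each $a_i$ by $I(p_{i-1},a_i)$. Let
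\[
R_p\subseteq A^*\times B^*
\]
be the set of pairs of traces of scripts. It relates words of equal length and is closed under taking prefixes of equal length. A pair $(u,v)\in R_p$ determines its script, whose inputs are the odd-position letters of $u$ and whose labels are the even-position letters of $v$.

\begin{lemma}\label{lem-trace}
\begin{enumerate}
\item[(i)] Two learners $A\to B$ are equivalent if and only if they have the same set $\{R_p:p\in P\}$. Every learner reduces to one with this set as its parameter set.
\item[(ii)] $R_{p\cp q}=R_p\cp R_q$, and the relation of the identity learner is the diagonal.
\item[(iii)] $R_{p\otimes q}$ relates two words of pairs exactly when $R_p$ relates their first projections and $R_q$ their second projections.
\end{enumerate}
\end{lemma}
\begin{proof}
The relation $R_p$ is described recursively. It contains $(\eps,\eps)$; it contains a pair of letters $(a,b)$ exactly when $b=I(p,a)$; and it contains $(aa'u,bb'v)$ exactly when
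\[
b=I(p,a),\qquad a'=r(b',p,a),\qquad (u,v)\in R_{U(b',p,a)}.
\]
Thus reductions preserve $R_p$. Also $R_p$ determines $I(p,a)$, $r(b',p,a)$ and $R_{U(b',p,a)}$. So $\{R_p\}$ carries a learner structure depending only on that set, and $p\mapsto R_p$ is a reduction. This proves (i).

For (ii), a word $bb'v$ witnesses $(aa'u,cc'w)\in R_p\cp R_q$ exactly when $b=I(p,a)$, $c=J(q,b)$, $b'=s(c',q,b)$, $a'=r(b',p,a)$, and $v$ witnesses $(u,w)\in R_{U(b',p,a)}\cp R_{V(c',q,b)}$. This is the recursion for $R_{p\cp q}$. Lengths $0$ and $1$ are immediate, so induction applies. The claim about identities and part (iii) are immediate from the definitions.
\end{proof}

In particular, equivalent lenses are equal, and a learner equivalent to a lens has the outputs and requests of that lens at every parameter.

The Fong--Johnson span $\Phi(f)$ has head $P\times A$ and the constant complement lens as left leg. Its right leg has Get $I$ and Put $(U,r)$. The following is their theorem, with the target corrected and the image identified.

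\begin{proposition}\label{prop-phi}
$\slens_3$ is a symmetric monoidal category, and $\Phi\colon\lrn\to\slens_3$ is an isomorphism of symmetric monoidal categories.
\end{proposition}
\begin{proof}
A reduction $h$ of learners gives a reduction $h\times A$ of spans. By Lemma~\ref{lem-cc}, $\Phi$ is surjective on arrows. The behaviour of $(p,a)$ determines $R_p$: put inputs on the left and labels on the right, alternately, reading the opposite view each time. So $\Phi$ is injective on arrows by Lemmas~\ref{lem-beh} and \ref{lem-trace}.

The head of $\Phi(f)\cp\Phi(g)$ consists of the states $((p,a),(q,I(p,a)))$, so it is $P\times Q\times A$. A left Put replaces $a$. With $b,b'$ as in the definition of $f\cp g$, a right Put of $c$ gives $t'=(V(c,q,b),b')$ and $s''=(U(b',p,a),r(b',p,a))$, and the final left Put does not alter the $Q$-coordinate. This is $\Phi(f\cp g)$. Identities and products are plainly preserved, so the axioms transfer from $\lrn$.
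\end{proof}

From now on we identify $\slens_3$ with $\lrn$ through $\Phi$. GetPut on the right says that a label equal to the output causes no update and returns the input as request. This is the I-UR law of \cite{FJ19}. It holds for bijections and is preserved by composites and products, so $\slens_4$ is a symmetric monoidal subcategory. Since composition of well-behaved spans is left--right symmetric, $\slens_6$ is a subcategory too.

\section{The Main Result}\label{sec-main}

\begin{theorem}\label{thm-main}
There is a faithful lax symmetric monoidal functor $F\colon\lrn\to\slens_4$ such that every $F(f)$ obeys PutGet, GetPut and PutPut on the left, and GetPut and PutPut on the right. Moreover, there are arrows $e_A\colon A\to FA$ and $d_A\colon FA\to A$ of $\slens_3$, depending only on $A$, such that for all $f\colon A\to B$
\[
e_A\cp F(f)\cp d_B=\Phi(f).
\]
\end{theorem}

We aim to use Lemma~\ref{lem-diff}(iii). The idea is that direct and inverse image along any function satisfy $\psi\varphi\psi=\psi$, and both are functorial. So we turn each parameter into a function, take its direct and inverse images, and linearise.

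Let $\kk A=\pw(A^*)$. For a learner $f\colon A\to B$ and a parameter $p$, let $\hat p\colon\kk A\to\kk B$ send $K$ to its image under the relation $R_p$. Put
\[
FA=\zz[\pw(\kk A)],
\]
and define homomorphisms $p_*\colon FA\to FB$ and $p^*\colon FB\to FA$ by
\[
p_*[\mathcal U]=[\hat p(\mathcal U)],\qquad p^*[\mathcal V]=[\hat p^{-1}(\mathcal V)]
\qquad(\mathcal U\subseteq\kk A,\ \mathcal V\subseteq\kk B).
\]
Let $F(f)$ be the learner with parameter set $P$ that never changes its parameter, and that acts at $p$ as the difference lens $\langle p_*,p^*\rangle$.

\begin{lemma}\label{lem-functor}
$F$ is a functor, and each $F(f)$ obeys the five stated laws.
\end{lemma}
\begin{proof}
The maps $p_*,p^*$ depend only on $R_p$, so a reduction of $f$ is a reduction of $F(f)$. By Lemma~\ref{lem-trace}(ii), $(p\cp q)_*=q_*p_*$ and $(p\cp q)^*=p^*q^*$, and both maps are identities for the identity learner. So $F$ is a functor by Lemma~\ref{lem-diff}(ii). The left leg of $F(f)$ is constant complement. Since $\hat p^{-1}(\hat p(\hat p^{-1}\mathcal V))=\hat p^{-1}\mathcal V$, we have $p^*p_*p^*=p^*$. Hence the right leg obeys GetPut and PutPut by Lemma~\ref{lem-diff}.
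\end{proof}

\begin{lemma}\label{lem-lax}
$F\colon\lrn\to\slens_4$ is lax symmetric monoidal.
\end{lemma}
\begin{proof}
For $K\in\kk A$ and $L\in\kk B$, let $K\odot L\in\kk(A\times B)$ consist of the words whose projections lie in $K$ and $L$. Up to the canonical bijections, $\odot$ is associative and commutative, with unit $N=1^*\in\kk1$. By Lemma~\ref{lem-trace}(iii), and because related traces have equal length,
\begin{equation}\label{eq-hat}
\widehat{p\otimes q}\,(K\odot L)=\hat pK\odot\hat qL.
\end{equation}
For $\mathcal U\subseteq\kk A$, $\mathcal V\subseteq\kk B$ and $\mathcal W\subseteq\kk(A\times B)$, put
\begin{align*}
\mathcal U\odot\mathcal V&=\{K\odot L:K\in\mathcal U,\ L\in\mathcal V\},\\
\mathcal W/\mathcal V&=\{K:K\odot L\in\mathcal W\text{ for some }L\in\mathcal V\},\\
\mathcal U\backslash\mathcal W&=\{L:K\odot L\in\mathcal W\text{ for some }K\in\mathcal U\},
\end{align*}
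and extend these operations bilinearly to the free abelian groups. Let $\mu\colon FA\times FB\to F(A\times B)$ be the difference lens with Get $(x,y)\mapsto x\odot y$ and with backward map $z\mapsto(z/y,\,x\backslash z)$ at $(x,y)$. Let $\eta\colon1\to F1$ be the lens whose Get has value $[\{N\}]$. Both obey GetPut.

By Lemma~\ref{lem-diff}(ii), naturality of $\mu$ amounts to
\begin{gather*}
(p\otimes q)_*(x\odot y)=p_*x\odot q_*y,\\
((p\otimes q)^*z)/y=p^*(z/q_*y),\qquad x\backslash((p\otimes q)^*z)=q^*((p_*x)\backslash z).
\end{gather*}
These are bilinear, so it suffices to check them on generators, where they follow from \eqref{eq-hat}. For example, for $z=[\mathcal W]$ and $y=[\mathcal V]$, both sides of the second equation are given by the set of $K$ such that $\hat pK\odot\hat qL\in\mathcal W$ for some $L\in\mathcal V$.

Next, $F$ sends a bijection to the induced bijection of groups, so we may suppress structure isomorphisms. The coherence axioms hold for Gets because $\odot$ is associative, commutative and unital. For backward maps, associativity at $(x,y,w)$ reads
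\[
\big((z/w)/y,\ \ x\backslash(z/w),\ \ (x\odot y)\backslash z\big)
=\big(z/(y\odot w),\ \ (x\backslash z)/w,\ \ y\backslash(x\backslash z)\big).
\]
Each component is trilinear in the variables that occur in it. On generators, with $z=[\mathcal W]$, the $i$th component of either side is given by the set of $K_i$ such that $K_1\odot K_2\odot K_3\in\mathcal W$ for some choice of the other two factors from their given families. The unit axioms read $z/[\{N\}]=z=[\{N\}]\backslash z$, which hold because $N$ is a unit. Finally, the symmetry interchanges $/$ and $\backslash$, which is the symmetry axiom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
It remains to construct $e_A$ and $d_B$, since the displayed equation implies faithfulness. The encoder will remember past inputs and the decoder past labels.

For $\alpha\in A^*$ of length $n$, let $K_\alpha\in\kk A$ be the set of words of length $2n$ whose odd-position letters spell $\alpha$. The learner $e_A$ has parameter set $A^*$. At $\alpha$, on input $a$, it outputs $x=[\{K_{\alpha a}\}]$, and on any label it updates to $\alpha a$. If the label has the form $x+[\mathcal U]$, and exactly one $u\in K_{\alpha a}$ has $\{u\}\in\mathcal U$, it requests the last letter of $u$. Otherwise it requests $a$.

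The parameters of $d_B$ are the left-infinite sequences $\beta$ in $B$, and its update appends the label to $\beta$. Write $\beta_n$ for the word formed by the last $n$ letters. Call $y\in FB$ \emph{readable} at $\beta$ if $y=[\{L\}]$, where for some $n\ge0$:
\begin{itemize}
\item all words of $L$ have length $2n+2$;
\item for each $b\in B$, exactly one word $v_b\in L$ has even-position letters spelling $\beta_nb$;
\item all the $v_b$ have the same letter in position $2n+1$.
\end{itemize}
On a readable input, $d_B$ outputs that common letter, and on label $b$ it requests $y+[\mathcal V_b]$, where $\mathcal V_b=\{L'\in\kk B:v_b\in L'\}$. On other inputs, fix its outputs and requests arbitrarily.

Consider a parameter $(\alpha,p,\beta)$ of $e_A\cp F(f)\cp d_B$, with $\alpha$ of length $n$. Let $p'=h(\alpha,p,\beta)$ be the parameter of $f$ reached from $p$ by running the script with inputs $\alpha$ and labels $\beta_n$. We show that $h$ is a reduction. It is surjective because $h(\eps,p,\beta)=p$.

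On input $a$, the decoder receives $[\{\hat pK_{\alpha a}\}]$. The set $\hat pK_{\alpha a}$ consists of the right traces of all scripts of length $2n+2$ with inputs $\alpha a$, one for each choice of labels. So this input is readable, and the output is $I(p',a)$.

On label $b$, the encoder receives the label $x+[\hat p^{-1}\mathcal V_b]$. Now $\{u\}\in\hat p^{-1}\mathcal V_b$ if and only if $(u,v_b)\in R_p$. Exactly one $u\in K_{\alpha a}$ has this property, namely the left trace of the script with inputs $\alpha a$ and labels $\beta_nb$. Its last letter is $r(b,p',a)$. The new parameter is $(\alpha a,p,\beta b)$, which $h$ sends to $U(b,p',a)$. Thus $h$ is a reduction onto $f$.
\end{proof}

If PutPut is not required, infinite objects need not be enlarged.

\begin{proposition}\label{prop-four}
There is a faithful lax symmetric monoidal functor $\lrn\to\slens_4$ that is the identity on infinite sets.
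\end{proposition}
\begin{proof}
Let $F'A=A\times\nn$. For each $x\in F'A$ choose a bijection $c_x\colon F'A\to F'A\sqcup\{*\}$ with $c_x(x)=*$. We describe learners in \emph{decoded} form: if the input is $x$ and the output is $y$, then labels are read through $c_y$ and requests are written through $c_x^{-1}$. On a product $F'A\times F'B$ we decode componentwise. In a composite the two bijections at the intermediate value cancel, so decoded forms compose by the usual formulas.

Let $F'(f)$ have parameter set $P$ and output $(I(p,a),n)$ on input $(a,n)$. On the label $*$ it keeps $p$ and requests $*$. On the label $(b,k)$ it updates to $U(b,p,a)$ and requests $(r(b,p,a),k)$. This respects reductions, identities and composites, and the clause for $*$ is GetPut.

The comparison lens has Get $((a,n),(b,m))\mapsto((a,b),n+m)$. It sends the label $*$ to $(*,*)$, so it obeys GetPut, and it sends $((a',b'),k)$ to $((a',k),(b',k))$. The unit lens selects $0\in\nn\cong F'1$. In the naturality square, both composites pass $*$ to both factors, or else train both factors and pass $k$ to each. The coherence axioms hold because addition is associative, commutative and unital, while in the backward direction $k$ and $*$ are simply copied.

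For faithfulness, precompose $F'(f)$ with the lens that has Get $a\mapsto(a,0)$ and sends labels $(a',k)$ to $a'$ and $*$ to $a$. Postcompose with the lens that has Get $(b,n)\mapsto b$ and sends labels $b'$ to $(b',0)$. The result is $f$. Finally, transport the whole structure along chosen bijections $A\times\nn\cong A$ for infinite $A$.
\end{proof}

\section{The Sixth Law}\label{sec-six}

\subsection{Relaxing identities}

\begin{theorem}\label{thm-six}
There is a faithful semifunctor $W\colon\lrn\to\slens_6$ that is the identity on infinite sets. Hence $A\mapsto(WA,W(\id_A))$ is a faithful functor from $\lrn$ to the idempotent completion of $\slens_6$.
\end{theorem}

The views will be the traces of a training run. The left user may enter, change or withdraw the current input, and the right user may do the same with the current label. To make this precise, define idempotent maps on words: $\pi_L$ deletes the last letter of a word of odd length, and $\pi_R$ deletes the last letter of a word of positive even length. They fix all other words.

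\begin{lemma}\label{lem-move}
Let $(u,v)\in R_p$. If $\pi_Lu'=\pi_Lu$, there is a unique $v'$ with $\pi_Lv'=\pi_Lv$ and $(u',v')\in R_p$. If $\pi_Rv'=\pi_Rv$, there is a unique $u'$ with $\pi_Ru'=\pi_Ru$ and $(u',v')\in R_p$.
\end{lemma}
\begin{proof}
The pair $(\pi_Lu,\pi_Lv)$ comes from a script $w$ of even length. Either $u'=\pi_Lu$ or $u'=(\pi_Lu)a$, and the required pair must be the pair of traces of $w$ or of $wa$ respectively. The second statement is trivial if $v=\eps$. Otherwise argue in the same way, appending a label to a script of odd length.
\end{proof}

PutGet forces a lens to accept every word, not just these legal moves. The following buffer absorbs the illegal ones reversibly. In a state $(x,m,u)$, think of $x$ as the word displayed to the user and of $u$ as the word seen by the learner. They are connected when $m=0$.

\begin{lemma}\label{lem-buffer}
Let $\pi\colon X\to X$ be idempotent, and let
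\[
\mathrm{Buf}(X,\pi)=\{(x,m,u)\in X\times\nn\times X: x=u\text{ if }m=0\}.
\]
There is a very well-behaved lens $\mathrm{Buf}(X,\pi)\to X$ with Get $(x,m,u)\mapsto x$ such that, writing $\pt(x',(x,m,u))=(x',m',u')$:
\begin{enumerate}
\item[(i)] $\pi u'=\pi u$;
\item[(ii)] if $\pi x'=\pi x$, then $m'=m$, and also $u'=u$ when $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C=\{(k,u)\in\nn\times X:k\ge1\text{ or }\pi u=u\}$, and map $C\times X$ to $\mathrm{Buf}(X,\pi)$ by
\[
((k,u),x)\longmapsto
\begin{cases}
(x,0,x)&\text{if }k=0\text{ and }u=\pi x,\\
(x,k+1,u)&\text{if }\pi u=u\ne\pi x,\\
(x,k,u)&\text{otherwise.}
\end{cases}
\]
Each case is injective, and in the third $k\ge1$. The three images are the states with $m=0$, the states with $m\ge1$ and $\pi u=u\ne\pi x$, and the remaining states with $m\ge1$. So this is a bijection, and Lemma~\ref{lem-cc} gives the lens. Part (i) holds because $\pi$ sends the third coordinate to $\pi u$ in every case. Part (ii) holds because the case that applies depends on $x$ only through $\pi x$.
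\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-six}]
We take $WA=A^*$. Renaming views along bijections $A^*\cong A$ for infinite $A$ then gives the statement.

\emph{The span.} For a learner $f\colon A\to B$, let
\[
S_f=\big\{((x,m,u),p,(y,n,v))\in\mathrm{Buf}(A^*,\pi_L)\times P\times\mathrm{Buf}(B^*,\pi_R):(u,v)\in R_p\big\},
\]
with views $x$ and $y$. The head of $W(f)$ is $S_f\sqcup(A^*\times B^*)$. On the second summand the views are the coordinates, and each Put replaces its own coordinate.

On $S_f$, a left Put of $x'$ first acts on the left buffer, giving $(x',m',u')$ with $\pi_Lu'=\pi_Lu$. Lemma~\ref{lem-move} then supplies $v'$, and the right buffer becomes $(v',0,v')$ if $n=0$ and $(y,n,v')$ otherwise. The parameter $p$ is unchanged. Right Puts are the mirror image, using $\pi_R$.

PutGet is clear. GetPut follows from GetPut for the buffer and uniqueness in Lemma~\ref{lem-move}. For PutPut, the result of a left Put is determined by the new left buffer together with $p$, $n$, $\pi_Lv$ and, if $n\ge1$, also $y$. These last data are unchanged by left Puts, and the buffer obeys PutPut. The right leg is symmetric, so all six laws hold. A reduction of $f$ preserves $R_p$, and so induces a reduction of $W(f)$.

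Puts preserve the two summands. We also have the following facts and their mirror images.
\begin{enumerate}
\item[(W1)] A left Put preserves $n$ and $\pi_Ly$. It preserves $y$ unless the state lies in $S_f$ and $n=0$.
\item[(W2)] A left Put of $x'$ with $\pi_Lx'=\pi_Lx$ preserves $m$. It preserves $y$ unless the state lies in $S_f$ and $m=0$.
\end{enumerate}
The first is immediate, and the second follows from Lemma~\ref{lem-buffer}(ii).

\emph{Composition.} Let $g\colon B\to C$. Call a state $(s,t)$ of $W(f)\cp W(g)$ \emph{coupled} if $s\in S_f$, $t\in S_g$, and the right counter of $s$ and the left counter of $t$ are both $0$. The two middle buffers then hold the same word $v$. Define $\theta$ on coupled states by deleting the middle buffers:
\[
\theta(s,t)=(\text{left buffer of }s,\ p\cp q,\ \text{right buffer of }t).
\]
By Lemma~\ref{lem-trace}(ii), this maps the coupled states onto $S_{f\cp g}$. Send every other state to its pair of views in the summand $A^*\times C^*$. All such pairs occur, as we may take $s$ and $t$ in the second summands. So $\theta$ is surjective, and it preserves views.

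A left Put on $(s,t)$ acts on $s$, and then puts the new right view $y'$ of $s$ into $t$. By (W1), $\pi_Ly'=\pi_Ly$, so (W2) applies to $t$. Hence the Put preserves both being coupled and being uncoupled.

Suppose $(s,t)$ is uncoupled. If $s\notin S_f$, or its right counter is positive, then $y'=y$ and $t$ is unchanged by GetPut. Otherwise $t\notin S_g$, or its left counter is positive, and the right view of $t$ is unchanged by (W2). In both cases the Put only replaces the left coordinate of $\theta(s,t)$, as required.

Suppose $(s,t)$ is coupled, with traces $(u,v)\in R_p$ and $(v,w)\in R_q$. The Put produces $(u',v')\in R_p$ and $(v',w')\in R_q$ with $\pi_Lw'=\pi_Lw$. Then $(u',w')\in R_{p\cp q}$, so $w'$ is the word that Lemma~\ref{lem-move} supplies for $f\cp g$.

Thus $\theta$ commutes with left Puts. All legs are well-behaved, so the mirror argument applies to right Puts. Hence $\theta$ is a reduction, and $W(f)\cp W(g)=W(f\cp g)$.

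\emph{Faithfulness.} Call a state \emph{initial} if both its views are $\eps$ and a left Put of some one-letter word changes its right view. This is a property of its behaviour. By (W1) and (W2), the initial states are exactly the states $((\eps,0,\eps),p,(\eps,0,\eps))$. Starting from one of them, alternately append an input to the left view and a label to the right view. By Lemma~\ref{lem-buffer}(ii) both counters stay $0$, and the pairs of views obtained in this way form $R_p$. So the set of behaviours of $W(f)$ determines $\{R_p\}$, and Lemmas~\ref{lem-beh} and \ref{lem-trace}(i) complete the proof.
\end{proof}

\subsection{Lenses with an initial state}

A symmetric lens $X\to Y$ in the original sense of Hofmann, Pierce and Wagner \cite{HPW11} is a set $C$ with an initial element and functions $\mathit{putr}\colon X\times C\to Y\times C$ and $\mathit{putl}\colon Y\times C\to X\times C$. It is required that $\mathit{putr}(x,c)=(y,c')$ imply $\mathit{putl}(y,c')=(x,c')$, and symmetrically. Two such lenses are equivalent if there is a relation between their sets $C$ that relates the initial elements, and such that on equal arguments related elements give equal outputs and related successors. Composition uses the product of the sets $C$ and applies the functions in turn. The identity has $C=1$ and returns its argument. Equivalence classes form a category \cite{HPW11}, which we call $\mathsf{HPW}$.

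A well-behaved span with a chosen state gives such a lens: $\mathit{putr}$ and $\mathit{putl}$ put on one side and return the opposite view.

\begin{theorem}\label{thm-hpw}
There is a faithful functor $H\colon\lrn\to\mathsf{HPW}$ such that every $H(f)$ is given by a span obeying all six laws.
\end{theorem}
\begin{proof}
A single initial state must account for all parameters, so we first encode the set of functions $\{\hat p\}$ as one relation. For a set $X$, let $DX$ be the set of ordinal-indexed families $(X_i)_{i<\lambda}$ of pairwise disjoint nonempty subsets of $X$. It is a set because $|\lambda|\le|X|$. A function $\varphi\colon X\to Y$ gives a partial function $D\varphi\colon(X_i)\mapsto(\varphi X_i)$, defined when the images are pairwise disjoint. If the sets $\psi\varphi X_i$ are pairwise disjoint then so are the $\varphi X_i$, so $D$ is functorial. Put
\[
T_f=\bigcup_{p\in P}D\hat p\ \subseteq\ D\kk A\times D\kk B.
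\]
By Lemma~\ref{lem-trace}(ii), $T_{f\cp g}=T_f\cp T_g$ and $T_{\id}$ is the diagonal.

The relation $T_f$ determines $f$. Indeed, given any $\varphi\colon\kk A\to\kk B$, enumerate its image without repetition as $(L_i)$. Then $D\hat p$ sends $(\varphi^{-1}\{L_i\})$ to $(\{L_i\})$ if and only if $\hat p=\varphi$. So $T_f$ determines $\{\hat p\}$, and $\hat p$ determines $R_p$ by its values on singletons.

Now let $HA=\zz[\pw(D\kk A)]$. Let $f_*\colon HA\to HB$ and $f^*\colon HB\to HA$ be the homomorphisms that act on generators by image under $T_f$ and under its converse. They are covariantly and contravariantly functorial, and $f_*$ determines $T_f$. Let $H(f)$ have head $HA\times HB$, initial state $(0,0)$, the projections as Gets, and
\[
\pt_L(x',(x,y))=(x',\,y+f_*(x'-x)),\qquad \pt_R(y',(x,y))=(x+f^*(y'-y),\,y').
\]
Thus it propagates changes, as edit lenses do \cite{HPW12}. The six laws follow from additivity. The relation pairing $((x,y),(y,z))$ with $(x,z)$ shows that $H(f)\cp H(g)$ is equivalent to $H(f\cp g)$. The relation pairing every $(x,x)$ with the point of $1$ shows that $H(\id)$ is equivalent to the identity. Finally, putting $x$ on the left of the initial state returns $f_*x$, so $H$ is faithful.
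\end{proof}

\section{Optimality}\label{sec-opt}

Without initial states, PutGet on both legs makes any functor lose all information about learners.

\begin{theorem}\label{thm-collapse}
Let $G$ send objects of $\lrn$ to sets, and arrows to symmetric lenses obeying PutGet on both legs, preserving identities and composition. Then $G(f)=G(f')$ for all parallel $f,f'$.
\end{theorem}
\begin{proof}
For a symmetric lens $X$, let $\rho(X)$ be the relation consisting of the pairs of views of its states. By Definition~\ref{def-comp}, $\rho(X\cp Y)=\rho(X)\cp\rho(Y)$. Now suppose that $X$ and $Y$ obey PutGet on both legs. Then their relations are total and surjective, and we make two observations.

First, if $X\cp Y$ is an identity, then $\rho(X)$ is the converse of $\rho(Y)$. Indeed, given $(a,b)\in\rho(X)$, choose $(b,c)\in\rho(Y)$; then $c=a$. The other inclusion is symmetric. Second, if $\rho(X)$ is the diagonal, then $X$ is an identity, because by PutGet the common Get is a reduction onto the identity span.

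For $t\in2$, let $i_t\colon A\to A\times2$ be the lens with Get $a\mapsto(a,t)$ and Put $((a',t'),a)\mapsto a'$. For a learner $e\colon A\to A$, let $k_e\colon A\times2\to A$ have the same parameter set. On an input $(a,0)$ it acts as $e$ does on $a$. On an input $(a,1)$ it acts as the identity does on $a$, keeping its parameter. It pairs all its requests with $0$. Then in $\lrn$
\[
i_0\cp k_e=e,\qquad i_1\cp k_e=\id.
\]
Taking $e=\id$, the first observation gives $\rho(Gi_0)=\rho(Gi_1)$. So for every $e$,
\[
\rho(Ge)=\rho(Gi_0)\cp\rho(Gk_e)=\rho(Gi_1)\cp\rho(Gk_e)=\rho(G\,\id).
\]
By the second observation, $Ge=G\,\id$. Finally, given $f,f'\colon A\to B$, choose any $g\colon B\to A$. Then
\[
Gf=Gf\cp G(g\cp f')=G(f\cp g\cp f')=G(f\cp g)\cp Gf'=Gf'.\qedhere
\]
\end{proof}

The remaining obstructions come from isomorphisms.

\begin{lemma}\label{lem-iso}
An isomorphism in $\lrn$ is represented by a lens whose Get and all of whose maps $\pt(-,a)$ are bijections. If the isomorphism obeys PutPut on the right, then $\pt(b,a)$ is independent of $a$. If it also obeys GetPut on the right, it is the lens of a bijection.
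\end{lemma}
\begin{proof}
Let $f,g$ be mutually inverse. By Lemma~\ref{lem-trace}, $R_p$ and $R_q$ are mutually inverse for all $p$ and $q$. So all $R_p$ coincide, as do all $R_q$, and $f$ and $g$ are represented by lenses. The equations $f\cp g=\id$ and $g\cp f=\id$ say that their Gets are mutually inverse, and that $\pt_f(-,a)$ has inverse $\pt_g(-,\gt_f(a))$.

The span of a lens is minimal, since its states have distinct left views. By Lemma~\ref{lem-beh}, the laws assumed therefore hold for the lens itself. Given $a,a'$, write $a'=\pt(b_0,a)$; then PutPut gives $\pt(b,a')=\pt(b,a)$. GetPut says that this function of $b$ is inverse to Get.
\end{proof}

\begin{theorem}\label{thm-rigid}
Let $G\colon\lrn\to\slens_3$ be a faithful functor.
\begin{enumerate}
\item[(i)] If $G$ is the identity on objects, or is strong monoidal, then each of the three laws fails on the right leg of some $G(f)$.
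\item[(ii)] If every $G(f)$ obeys GetPut and PutPut on the right, then $|GA|\ge2^{|A|}$ for every infinite $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) PutGet is excluded by Theorem~\ref{thm-collapse}. Under either hypothesis $G1$ is a singleton, by Lemma~\ref{lem-iso} in the monoidal case. A learner $X\to1$ obeying GetPut never updates and always requests its input, so there is just one such arrow. But there are four lenses $2\to1$. This excludes GetPut.

Now suppose that every $G(f)$ obeys PutPut on the right. The set $2$ has eight automorphisms in $\lrn$, given by the choices of bijections $\gt$, $\pt(-,0)$ and $\pt(-,1)$. By Lemma~\ref{lem-iso}, at most four obey PutPut. So $G$ is not the identity on objects.

Suppose then that $G$ is strong monoidal. Take $A=\zz/3$ and the following lenses.
\begin{center}
\begin{tabular}{l|l|l}
\textbf{Lens}&\textbf{Get}&\textbf{Put}\\\hline
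$\alpha\colon A\to A$&$a\mapsto-a$&$(b,a)\mapsto b$\\
$\theta\colon A\to A$&$a\mapsto a$&$(b,a)\mapsto b+a$\\
$\xi\colon1\to A$&constantly $0$&trivial\\
$\kappa_t\colon A\to1$&trivial&constantly $t$\\
$\Gamma\colon A\to A\times A$&$a\mapsto(a,a)$&$((b,c),a)\mapsto b+ca$\\
$\Delta\colon A\to A\times A$&$a\mapsto(a,a)$&$((b,c),a)\mapsto b+c$\\
$\sigma\colon A\times A\to A$&$(a,0)\mapsto a$, and $(a,b)\mapsto-a$ if $b\ne0$&$(c,(a,b))\mapsto(c,0)$
\end{tabular}
\end{center}
The automorphisms $\alpha$ and $\theta$ do not commute, since their two composites have Puts $b-a$ and $b+a$. We show that $G\alpha$ and $G\theta$ do. Direct calculation gives
\begin{gather}
\Gamma\cp(\id\otimes\kappa_0)=\id,\qquad\Gamma\cp(\id\otimes\kappa_1)=\theta,\label{eq-gamma}\\
\Delta\cp(\id\otimes\kappa_0)=\id=\Delta\cp(\kappa_0\otimes\id),\label{eq-delta}\\
(\id\otimes\xi)\cp\sigma=\id,\qquad(\xi\otimes\id)\cp\sigma=\kappa_0\cp\xi,\qquad\Delta\cp\sigma=\alpha.\label{eq-sigma}
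\end{gather}
Let $X=GA$. Use primes for images under $G$, transported along the structure isomorphisms $G(A\times A)\cong X\times X$ and $G1\cong1$. The primed learners satisfy the same equations.

Both composites in the primed form of \eqref{eq-gamma} output the first component of the output of $\Gamma'$. So the Get of $\theta'$ is the identity. Similarly, \eqref{eq-delta} shows that $\Delta'$ outputs $(x,x)$ on input $x$, at every parameter.

Let $x_0$ be an output of $\xi'$. Fix a parameter of $\sigma'$, and let $(y_1,y_2)$ be its request on input $(x_0,x_0)$ and label $y$. The first equation of \eqref{eq-sigma} gives $y_1=y$. The second, with Lemma~\ref{lem-trace}(i), shows that $y_2$ is the request of $\kappa_0'$ on input $x_0$ at some parameter. Use that parameter in the first equation of \eqref{eq-delta}. It follows that $\Delta'$ requests $y$ on input $x_0$ and label $(y,y_2)$. Hence $\alpha'=\Delta'\cp\sigma'$ has $\pt(y,x_0)=y$ for all $y$.

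By Lemma~\ref{lem-iso}, $\alpha'$ therefore has Put $(y,x)\mapsto y$, and $\theta'$ has Put $(y,x)\mapsto v(y)$ for some $v$. Both of their composites have the Get of $\alpha'$ and the Put of $\theta'$. This contradicts faithfulness.

(ii) Let $\beta\colon2\to2$ have identity Get and Put $(t',t)\mapsto1-t'$. By Lemma~\ref{lem-iso} and faithfulness, $G\beta$ is the lens of a bijection that moves some $x\in G2$.

Fix an injection $j\colon2\to A$. For $S\subseteq A$, let $i_S\colon2\to A$ have Get $j$ and Put $(a,t)\mapsto\chi_S(a)$, where $\chi_S$ is the characteristic function. Let $y_S\in GA$ be an output of $Gi_S$ on input $x$. If $S$ and $T$ are incomparable, choose $a_1\in S\setminus T$ and $a_0\in T\setminus S$. Let $k\colon A\to2$ have a retraction of $j$ as Get, and Put $(t,a)\mapsto a_t$. Then $i_S\cp k=\id$ and $i_T\cp k=\beta$. So, at any parameter, $Gk$ outputs $x$ on $y_S$ and something else on $y_T$. Hence $y_S\ne y_T$. Finally, $A\cong A\times2$ has $2^{|A|}$ pairwise incomparable subsets, namely the graphs of the functions $A\to2$.
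\end{proof}

\section{Discussion}\label{sec-disc}

\subsection{Learner laws}

The two learner laws proposed in \cite{FJ19} turn out to be of very different strength. The I-UR law, which is GetPut on the right, costs no expressive power: all learners embed among those that obey it. This is the law that Fong and Johnson single out as the remaining difference between their spans and the spans of amendment lenses in \cite{JR19}. The UR-I law, which is PutGet on the right, cannot be arranged by any functorial encoding that distinguishes even two parallel learners.

\subsection{The size of the encodings}

These results concern expressiveness rather than efficiency. The lenses of Proposition~\ref{prop-four} and Theorem~\ref{thm-six} run the given learner directly. The functors $F$ and $H$ act on sets of training runs and are much larger. For infinite $A$ we have $|FA|=2^{2^{|A|}}$. Theorem~\ref{thm-rigid}(ii) shows that one exponential is necessary, and we do not know whether the second is.

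The comparison maps $\mu$ of Lemma~\ref{lem-lax} lie in $\slens_4$, but we do not claim PutPut for them. We leave open whether a lax monoidal embedding can have comparison maps that also obey five laws.

\section{Conclusion}

Every learner can be represented, faithfully and compatibly with sequential and parallel composition, by a symmetric lens obeying five of the six lens laws. The Fong--Johnson lens is recovered from this one by a fixed encoder and decoder. No faithful functor into spans attains the sixth law, but all six are attained once identities may be sent to idempotents, or once lenses carry an initial state. Learners therefore fit, without additional axioms, inside the established theory of well-behaved symmetric lenses.

\end{document}
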